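# Infeasibility proofs and the hardness of testing total dual half-integrality

Claude

*Autonomous unpublished manuscript*

Applegate, Cook and McCormick characterized total dual integrality by a Hilbert basis condition and the existence of integral proofs of infeasibility. We show that their approach does not extend to half-integral dual solutions. For every fixed $k\ge2$, recognizing totally dual $1/k$-integral systems is $\Pi_2^p$-complete, whereas the case $k=1$ is in co-NP. This holds even for covering systems, with a 0–1 matrix and a general right-hand side, that satisfy the $1/k$-analogues of both conditions. In fixed dimension the problem is polynomial for fixed $k$, but it is $\Pi_2^p$-complete in two variables when $k$ is given in binary. The integral infeasibility condition on its own is also $\Pi_2^p$-complete.

total dual integrality * half-integrality * polynomial hierarchy

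## 1. Introduction

Let $A$ be an integral $m\times n$ matrix, $b$ a rational vector and $k$ a positive integer. A vector $y$ is *$1/k$-integral* if $ky$ is integral. The system $Ax\ge b$ is *totally dual $1/k$-integral* if, whenever $w$ is integral and the two sides of

$$\min\{wx:\ Ax\ge b\}=\max\{yb:\ yA=w,\ y\ge0\}\tag{1}$$

are finite, some optimal $y$ is $1/k$-integral. The case $k=1$ is total dual integrality. The case $k=2$ is the setting of several min-max theorems, such as those for packing $T$-cuts and for packing odd circuits in weakly bipartite graphs (see [7, Section 1.3]).

Applegate, Cook and McCormick [2] characterized total dual integrality by integral proofs of infeasibility, and O'Shea and Sebő [12] later related their result to test sets and toric ideals. The characterization is especially useful for *covering systems*, those in which $A$ is nonnegative and the inequalities include $x\ge0$. Combined with an algorithm of Chandrasekaran [3], it gives a test for such systems that runs through subsets of the inequalities and does a polynomial amount of work for each. Recognizing total dual integrality is in co-NP [14, Chapter 22]. Ding, Feng and Zang [5] proved it co-NP-complete, and Pap [13] proved the same for cones. Abdi, Cornuéjols, Guenin and Tunçel [1] showed that the problem stays in co-NP if all powers of 2 are allowed as denominators. We know of no earlier determination of the complexity for a fixed denominator $k\ge2$.

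We show that this case, although it lies between the integral and the dyadic ones when $k=2$, is complete for the next level of the polynomial hierarchy. Hence, unless NP = co-NP, it has no test that applies a polynomial-time check to each subset of inequalities. Section 2 treats the infeasibility condition of [2] by itself. Section 3 contains the main theorem, and Section 4 deals with fixed dimension. All systems are given explicitly. Table 1 collects the results.

**Table 1.** Recognizing total dual $1/k$-integrality.

| | $n\ge2$ fixed | $n$ part of the input |
|---|---|---|
| $k=1$ | polynomial [4] | co-NP-complete [5] |
| $k\ge2$ fixed | polynomial (Theorem 8) | $\Pi_2^p$-complete (Theorem 3) |
| $k$ given in binary | $\Pi_2^p$-complete (Theorem 9) | $\Pi_2^p$-complete |

## 2. Infeasibility proofs

Suppose that $Ax\ge b$ has a solution. Call a set $T$ of its inequalities *infeasible* if no solution satisfies all of them with equality. A *proof* for $T$ is a vector $y$ with

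$$yA=0,\qquad yb>0,\qquad y_i\ge-1\ \ (i\in T),\qquad y_i\ge0\ \ (i\notin T).\tag{2}$$

A finite set of integral vectors is a *Hilbert basis* if its nonnegative integral combinations include every integral point of the cone it generates. Theorem 1 of [2], with the inequalities reversed, says that $Ax\ge b$ is totally dual integral if and only if the rows of $A$ form a Hilbert basis and every infeasible set has an integral proof.

The test in [2, Theorem 2] examines the objective vectors $1\cdot A_T$, the sum of the rows in $T$, for $|T|\le n$. We note in passing that this bound should be $n+1$, which suffices by Helly's theorem. The system $2x\ge-1$, $-3x\ge-1$ passes the test as printed, but has no integral optimal dual solution for $w=1$.

One direction of the argument in [2] works for every $k$. If $T$ is infeasible, then the optimum in (1) for $w=1\cdot A_T$ exceeds $1\cdot b_T$. Subtracting the incidence vector of $T$ from an optimal dual solution therefore gives a proof. Thus

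$$\text{in a totally dual }1/k\text{-integral system, every infeasible set has a }1/k\text{-integral proof.}\tag{3}$$

Our reductions start from the following problem. A finite set $E$ is divided into *blocks* $B_1,\dots,B_r$ of size one or two. We are also given a family $\mathcal S$ of nonempty subsets of $E$, each having at most three elements and meeting each block at most once. A *transversal* consists of one element from each block. It is *good* if it can be partitioned into members of $\mathcal S$. The next lemma is a variant of McLoughlin's result on three-dimensional matching [10], and its proof uses standard devices (see [6]).

**Lemma 1.** *Deciding whether every transversal is good is $\Pi_2^p$-hard. It is NP-hard when all blocks have size one.*

**Proof.** Deciding a sentence $\forall u\,\exists v\,\varphi(u,v)$, with $\varphi$ in conjunctive normal form and three literals per clause, is $\Pi_2^p$-complete [15]. Create a block $\{z^0,z^1\}$ for each variable $z$, where $z^0=z^1$ if and only if $z$ is existential. Create a one-element block for each clause and for each occurrence of a literal.

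For each variable $z$ and $\varepsilon\in\{0,1\}$, take the set consisting of $z^\varepsilon$ and the occurrences made false by $z=\varepsilon$. For each clause $c$ and each nonempty set $O$ of its occurrences, take the set $\{c\}\cup O$. A transversal fixes the universal variables. A partition of it chooses values for the other variables, and must cover each clause together with its true occurrences. So the transversal is good exactly when its assignment extends to one satisfying $\varphi$.

To remove a set $\{e_1,\dots,e_t\}$ with $t>3$, add one-element blocks $\{f_j\},\{g_j\}$ and use instead the sets $\{e_j,f_j,g_j\}$ and $\{g_j,f_{j+1}\}$, with indices modulo $t$. A partition uses either all sets of the first kind or all sets of the second kind, so the answer is unchanged. Sentences without universal variables give the second assertion. □

When the rows form a Hilbert basis, the existence of integral proofs is equivalent to total dual integrality and so is a co-NP property. Without that hypothesis it is harder.

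**Theorem 2.** *Deciding whether every infeasible set of a feasible system has an integral proof is $\Pi_2^p$-complete, even if all entries of $A$ are 0, 1 or 2.*

**Proof.** Feasibility of a given $T$ is a linear programming problem. After scaling $b$ to be integral, the existence of an integral solution of (2) is an integer programming problem, and hence in NP. This gives membership in $\Pi_2^p$.

For hardness, consider the system

$$\begin{aligned}
2x_e&\ge0 &&(e\in E),\\
x(S)&\ge0&&(S\in\mathcal S),\\
u_i+x_e&\ge1&&(e\in B_i,\ i=1,\dots,r),\\
u_1+\dots+u_r&\ge r+1,
\end{aligned}$$

where $x(S)=\sum_{e\in S}x_e$. Call $u_i+x_e\ge1$ the *link* of $e$.

If $T$ contains no link from some block $B_l$, then $T$ is feasible: take $x=0$, $u_l=2$ and all other $u_i=1$. Otherwise $T$ contains the links of a transversal $X$. It is then infeasible, since it forces $u_i\le1$ for all $i$. If $X$ is good, we obtain an integral proof by putting $-1$ on the links of $X$, and $+1$ on the last inequality and on the sets of a partition of $X$.

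Conversely, let $T$ consist of the links of a transversal $X$, and let $y$ be an integral proof. Write $t$ for the multiplier of the last inequality. The multipliers of the links of each block sum to $-t$, so $t\le1$ and $yb=t$. Hence $t=1$, the links of $X$ have multiplier $-1$, and the other links have multiplier $0$. The first two kinds of rows now express the incidence vector of $X$ as a nonnegative integral combination. No row $2x_e$ can take part, so $X$ is good. □

## 3. Testing for total dual $1/k$-integrality

We first observe that the recognition problem is in $\Pi_2^p$, even with $k$ given in binary. Let $y$ be a basic optimal dual solution for an integral $w$. By complementary slackness, $y-\lfloor y\rfloor$ is optimal for the integral vector $w'=(y-\lfloor y\rfloor)A$. Adding $\lfloor y\rfloor$ to a $1/k$-integral optimum for $w'$ gives one for $w$. So it suffices to consider objective vectors with entries at most $n\max|a_{ij}|$ in absolute value. For each of these, the existence of a $1/k$-integral optimum is an integer programming problem.

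The rows of a covering system always form a Hilbert basis. The systems in the following theorem thus satisfy the $1/k$-analogues of both conditions in [2, Theorem 1].

**Theorem 3.** *For each fixed $k\ge2$, deciding whether a system is totally dual $1/k$-integral is $\Pi_2^p$-complete. It remains so for covering systems with a 0–1 matrix such that*

(i) *every infeasible set has a $1/k$-integral proof, and*

(ii) *the system is totally dual $1/k^2$-integral.*

We build one small subsystem for each block of an instance of Lemma 1. Each subsystem needs the denominator $k^2$ only when one of its capacities is fractional. A single long inequality makes these capacities fractional in all blocks at once. The denominator $k^2$ can then be avoided only by grouping the blocks according to $\mathcal S$.

Take disjoint sets $N_1,\dots,N_r$ of size $k+2$, with distinguished elements $z_i\in N_i$. A *piece* is a nonempty subset $F$ of some $N_i$ with $|F|\le k+1$. It is *large* if $|F|=k+1$, *small* otherwise, and *rooted* if it contains $z_i$. Put

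$$\beta(F)=|F|-\max\{1,|F|/k\}.$$

For each $e\in B_i$ choose a large rooted piece $F_e\subset N_i$, with different pieces for different elements, and give it the *label* $e$. Label every other rooted piece in $N_i$ with an arbitrary element of $B_i$.

The variables are $x_a$ for $a\in N_1\cup\dots\cup N_r$, together with $p_0,\dots,p_k$. Write $Z=x_{z_1}+\dots+x_{z_r}$ and $L=3kr+1$. The system consists of

$$x(F)\ge\beta(F)\qquad\text{for each small piece }F,\tag{4}$$

of the inequalities

$$x(G_1\cup\dots\cup G_t)\ge\beta(G_1)+\dots+\beta(G_t)\tag{5}$$

for all rooted pieces $G_1,\dots,G_t$, from distinct sets $N_i$, whose labels form a member of $\mathcal S$, and of

$$\begin{aligned}
P_j:&\quad p_j\ge0&&(j=0,\dots,k),\\
R_j:&\quad p_0+p_j\ge L&&(j=1,\dots,k),\\
H:&\quad p_1+\dots+p_k+Z\ge L.
\end{aligned}\tag{6}$$

Without the term $Z$, the rows $R_j$ and $H$ form Lehman's degenerate projective plane [8]. The one-element pieces give $x\ge0$, so (4)–(6) is a covering system with a 0–1 matrix. Its size is polynomial for fixed $k$. All right-hand sides in (4) and (5) are less than $3k$. Multiplying $b$ by $k$ would make it integral without affecting any property under discussion.

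For a large piece $F$, the inequality $x(F)\ge\beta(F)$ is $1/k$ times the sum of the inequalities (4) for the $k$-element subsets of $F$. Consequently (4)–(6) has the same solutions as the *auxiliary system*, which consists of (6) and of $x(F)\ge\beta(F)$ for all pieces $F$.

Write $\chi^F$ for the incidence vector of $F$. For a nonnegative vector $v$ on $N_i$, put

$$\gamma(v)=v(N_i)-\max\{\|v\|_\infty,\ v(N_i)/k\}.$$

If $v=\sum y_F\chi^F$ with $y\ge0$, then $\sum y_F\ge\|v\|_\infty$ and $\sum y_F|F|=v(N_i)$. Hence

$$\sum y_F\,\beta(F)\le\gamma(v).\tag{7}$$

The next lemma attains this bound by McNaughton's wrap-around rule [11].

**Lemma 4.** *Let $v$ be a nonnegative integral vector on $N_i$ whose entries, except possibly $v_{z_i}$, are divisible by $k$. Let $j\in\{0,\dots,k-1\}$ be the residue of $v_{z_i}$ modulo $k$. Then $v$ is the sum of the incidence vectors of a list of pieces whose $\beta$-values sum to $\gamma(v)$. The list can be chosen to have at most $j$ large pieces, all of them rooted.*

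**Proof.** We may assume $v\ne0$. Put $V=v(N_i)$, $\mu=\|v\|_\infty$ and $h=\max\{\mu,\lfloor V/k\rfloor\}$. Write down $v_a$ consecutive copies of each element $a$, starting with $z_i$, and deal them cyclically into $h$ sets. Since $\mu\le h\le V$, no set is empty and no set receives an element twice.

If $\mu\ge V/k$, then $h=\mu$. All sets are small, and their total value is $V-\mu=\gamma(v)$.

If $\mu<V/k$, then $V=kh+j$ with $j\le v_{z_i}\le h$. The first $j$ sets have $k+1$ elements and contain $z_i$, and the others have $k$ elements. Their total value is $V-V/k=\gamma(v)$. □

**Lemma 5.** *For every nonnegative integral objective vector, the auxiliary system has a $1/k$-integral optimal dual solution of the following form. There is an integer $j\ge0$ such that, for every $i$, the multipliers on $N_i$ are obtained by giving weight $1/k$ to each member of a list of pieces. Each list has at least $j$ rooted members and at most $j$ large members, and its large members are rooted.*

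**Proof.** Let $w^i$ be the restriction of the objective vector to $N_i$, let $w_l$ be the coefficient of $p_l$, and put $W=w_1+\dots+w_k$. The multiplier $\eta$ of $H$ lies in $[0,\bar\eta]$, where $\bar\eta$ is the least objective coefficient of a variable in $H$.

For fixed $\eta$ the dual problem separates. The multipliers $y_l$ of the $R_l$ are constrained only by $0\le y_l\le w_l-\eta$ and $\sum y_l\le w_0$. By (7), the dual value is therefore at most

$$f(\eta)=L\eta+L\min\{w_0,\ W-k\eta\}+\sum_{i=1}^r\gamma\bigl(w^i-\eta\chi^{\{z_i\}}\bigr).$$

The first two terms together have slope $L$ to the left of $(W-w_0)/k$, and slope $-(k-1)L$ to the right. Each of the other $r$ terms has slopes in $[-1,0]$. Since $L>r$, the maximum of $f$ is attained at the point $\eta$ of $[0,\bar\eta]$ nearest to $(W-w_0)/k$. This point is a multiple of $1/k$.

For this $\eta$, a greedy choice gives $1/k$-integral $y_l$ with sum $\min\{w_0,W-k\eta\}$. The multipliers of the $P_l$ are then $1/k$-integral too. Apply Lemma 4 to the vectors $v^i=k(w^i-\eta\chi^{\{z_i\}})$. The residue $j$ is that of $-k\eta$, so it is the same for all $i$. The $i$-th list has $v^i_{z_i}\ge j$ rooted members. Since $\gamma$ is positively homogeneous, the resulting dual solution has value $f(\eta)$ and is optimal. □

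**Proof of Theorem 3.** We show that (4)–(6) is totally dual $1/k$-integral if and only if every transversal is good, and then verify (i) and (ii). Only nonnegative objective vectors have finite optima.

Suppose that every transversal is good, and take the solution given by Lemma 5. From each list select $j$ rooted members, including all the large ones. Arrange the selected pieces in $j$ groups, each having one piece from every $N_i$. The labels in a group form a transversal. A partition of this transversal combines the pieces of the group into inequalities (5), to each of which we give weight $1/k$. The unselected pieces are small and correspond to inequalities (4). Neither $yA$ nor $yb$ has changed, so we have a $1/k$-integral optimal dual solution for (4)–(6).

For the converse, let $X=\{e_1,\dots,e_r\}$ be a transversal, with $e_i\in B_i$. Let $w_X$ have coefficient 1 on $p_0,\dots,p_k$ and on $F_{e_1}\cup\dots\cup F_{e_r}$, and 0 elsewhere. Define a point by

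$$x_a=\begin{cases}1-1/k&(a\in F_{e_i}),\\ 1&(a\in N_i\setminus F_{e_i}),\end{cases}\qquad p_1=\dots=p_k=\frac{L-Z}{k},\qquad p_0=L-p_1.$$

This point is feasible. The tight pieces in $N_i$ are $F_{e_i}$ and its $k$-element subsets, and the tight inequalities in (6) are $H,R_1,\dots,R_k$. It is also optimal for $w_X$. Indeed, a complementary dual solution for the auxiliary system puts $1-1/k$ on $H$ and on each $F_{e_i}\setminus\{z_i\}$, and $1/k$ on each $R_l$ and each $F_{e_i}$.

Now let $y$ be a $1/k$-integral optimal dual solution of (4)–(6) for $w_X$. It uses only inequalities that are tight at this point, and an inequality (5) is tight only if all its pieces are. The dual equations for $p_0,\dots,p_k$ force the multiplier of $H$ to be $1-1/k$. So for each $i$ exactly one other inequality containing $x_{z_i}$ is used, and its multiplier is $1/k$. Let $G$ be its piece in $N_i$.

The only tight piece in $N_i$ that is not rooted is $F_{e_i}\setminus\{z_i\}$. All elements of this set have the same objective coefficient, so $G$ contains all of them or none. As $|G|\ge k\ge2$, we get $G=F_{e_i}$. This piece is large, so the inequality is of type (5).

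Every piece of an inequality (5) is rooted. Hence the inequalities (5) used by $y$ are made up of the pieces $F_{e_1},\dots,F_{e_r}$, each occurring exactly once. Their label sets partition $X$, so $X$ is good. This proves the equivalence.

Property (ii) follows from Lemma 5 on replacing each large member of a list by its $k$-element subsets, each with weight $1/k^2$.

It remains to prove (i). Let $T$ be infeasible, and let $T_1$ be its part in (4) and (5). By (7) and Lemma 4 with $j=0$, the subsystem (4), (5) is totally dual $1/k$-integral. If $T_1$ is infeasible for this subsystem, then (3) supplies the required proof.

So assume that some $x$ satisfies (4) and (5), with equality on $T_1$. A variable occurring in $T_1$ has value at most $3k$, and every other $x_a$ may be reset to $3k$. Thus we may assume $Z<L$.

*Case 1: $P_0\in T$.* The choice $p_0=0$, $p_1=\dots=p_k=L$ is feasible and makes $P_0$ and all $R_l$ tight. So $T$ contains either some $P_l$ with $l\ge1$, or $H$. In the first case, $R_l-P_0-P_l$ is an integral proof. In the second case, add the inequalities $x_{z_i}\ge0$ to

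$$R_1+\dots+R_k-kP_0-H.$$

This gives $0\ge(k-1)L$, and division by $k$ yields a $1/k$-integral proof.

*Case 2: $P_0\notin T$.* We draw three conclusions from the infeasibility of $T$.

First, the choice $p_1=\dots=p_k=(L-Z)/k$, $p_0=L-p_1$ makes $H$ and all $R_l$ tight. So $T$ contains some $P_l$, say $P_1$.

Second, for each $l\ge1$ we may take $p_0=L$, $p_l=L-Z$ and the other $p$-variables zero. This makes all of (6) tight except $P_0$, $P_l$ and $R_l$. So $T$ contains $P_l$ or $R_l$.

Third, every $x_{z_i}$ occurs in $T_1$. Otherwise we could raise it until $Z=L$ and take $p_0=L$, $p_1=\dots=p_k=0$, which makes all of (6) tight except $P_0$.

Now start from $H$. For each $l\ge1$, subtract $P_l$ if it belongs to $T$, and subtract $P_1+R_l-R_1$ otherwise. The result is $Z\ge L$. Next subtract at most $r$ distinct members of $T_1$ that together contain all the $x_{z_i}$, and cancel the resulting negative coefficients by adding inequalities $x_a\ge0$. The left-hand side is now zero, and the right-hand side is at least $L-3kr>0$. All multipliers are integers, none is less than $-k$, and the negative ones lie in $T$. Division by $k$ gives a $1/k$-integral proof. □

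Chandrasekaran's algorithm [3] finds an integral optimal dual solution of a totally dual integral system in polynomial time. This ingredient of the test in [2] does not extend either.

**Corollary 6.** *Fix $k\ge2$. Unless P = NP, no polynomial-time algorithm finds a $1/k$-integral optimal dual solution for every totally dual $1/k$-integral covering system with a 0–1 matrix and every 0–1 objective vector.*

**Proof.** Take an instance of Lemma 1 whose blocks have size one. Run the algorithm on (4)–(6) and $w_E$ up to its time bound, and check the output by linear programming. If $E$ is good, the system is totally dual $1/k$-integral and the output is a $1/k$-integral optimum. If $E$ is not good, no such optimum exists. □

The inequalities (5) are redundant, but the hardness does not depend on redundancy.

**Corollary 7.** *For fixed $k\ge2$, recognizing total dual $1/k$-integrality is $\Pi_2^p$-complete for systems with a $0,\pm1$ matrix whose inequalities define distinct facets of a full-dimensional polyhedron.*

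**Proof.** Write (4)–(6) as $Ax\ge b$, and pass to the system $Ax-s\ge b$, $s\ge0$, with a new variable $s_i$ for each row. Choose $x$ with $Ax>b$. A suitable $s$ then makes no inequality tight, or exactly one prescribed inequality tight. This gives the assertion on facets.

For an integral objective vector $(w,v)$, the dual problem is to maximize $yb$ subject to $yA=w$ and $y\ge v^-$, where $v^-=\max\{0,-v\}$. The multipliers of $s\ge0$ are $y+v$. This is an integral translate of the dual problem of $Ax\ge b$ for $w-v^-A$. So one system is totally dual $1/k$-integral if and only if the other is. □

Our construction needs unequal right-hand sides. We leave open the case $Ax\ge1$, $x\ge0$ with $A$ a 0–1 matrix.

## 4. Fixed dimension

Cook, Lovász and Schrijver [4] proved that total dual integrality of a system with an integral matrix can be tested in polynomial time when $n$ is fixed. For fixed $k$ their result carries over.

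**Theorem 8.** *For fixed $n$ and $k$, total dual $1/k$-integrality can be tested in polynomial time.*

**Proof.** Form all sums of at most $k^n$ inequalities of $Ax\ge b$, with repetitions allowed. Keep those whose left-hand coefficients are all divisible by $k$, and divide them by $k$. The resulting system $A'x\ge b'$ has polynomial size, contains the original inequalities, and has the same solutions. An integral dual solution for it yields a $1/k$-integral dual solution for $Ax\ge b$ of the same value.

Conversely, a $1/k$-integral dual solution for an integral $w$ writes $kw$ as a sum of rows of $A$. This sum is zero in $(\mathbb Z/k\mathbb Z)^n$. Any $k^n$ elements of this group have a nonempty subsequence with sum zero, so the rows can be split into zero-sum groups of size at most $k^n$. These groups give an integral dual solution for $A'x\ge b'$ of the same value.

Hence $Ax\ge b$ is totally dual $1/k$-integral if and only if $A'x\ge b'$ is totally dual integral, and [4] applies. □

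If $k$ is not fixed, two variables already give the full hardness. The proof uses the digit encoding familiar from knapsack problems [6]. A related second-level hardness result for integral combinations of numbers is Matsubara's on the Frobenius problem [9].

**Theorem 9.** *Given $k$ in binary and a covering system in two variables, deciding whether the system is totally dual $1/k$-integral is $\Pi_2^p$-complete.*

**Proof.** Membership was shown in Section 3. Take an instance of Lemma 1 whose two-element blocks are $B_1,\dots,B_a$, and put $q=2^a$. For $i\le a$, give one element of $B_i$ the value $\nu(e)=2^{i-1}$. Give all other elements the value 0. Then $X\mapsto\nu(X)$ is a bijection from the transversals to $\{0,\dots,q-1\}$.

Choose $\ell=2^h-1$ with $6rq\le\ell\le12rq$, and put

$$D=25r,\quad d=|E|+r,\quad M=D^d,\quad Q=qM,\quad k=\ell M,\quad N=q+\ell.$$

Assign the numbers $1,D,\dots,D^{d-1}$ bijectively to the elements and the blocks, calling them $c_e$ and $c_i$. Their total is less than $M/2$. Consider the following vectors $(s,t)$:

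$$\begin{aligned}
g_0&=\Bigl(k-2rQ-\sum_i c_i,\ 0\Bigr),\\
g_e&=(Q+c_i-c_e,\ k\,\nu(e))&&(e\in B_i),\\
g_S&=\Bigl(|S|Q+\sum_{e\in S}c_e,\ 0\Bigr)&&(S\in\mathcal S),
\end{aligned}$$

and the *fillers* $2^jM(1,q)$ and $2^jM(1,N)$ for $0\le j<h$.

The first coordinate of $g_0$ exceeds $k/2$, and those of $g_e$ and $g_S$ are at least $Q/2$. Since $\nu(e)\le q/2$, the slope $t/s$ of $g_e$ is at most $\ell$. So the listed vectors generate the cone $0\le t\le Ns$.

Our system consists of $x\ge0$ and, for each listed vector $(s,t)$, the inequality

$$sx_1+(s+t)x_2\ge2s+t.\tag{8}$$

We claim that it is totally dual $1/k$-integral if and only if

$$k(1,\tau)\text{ is a nonnegative integral combination of the listed vectors for }\tau=0,\dots,N.\tag{9}$$

The points $(1,1)$, $(0,2)$ and $(N+2,0)$ are feasible. All inequalities (8) are tight at the first, those with $t=0$ at the second, and those with $t=Ns$ at the third. For $w=(1,1+\tau)$ the first point is optimal, so an optimal dual solution uses only (8). Thus (9) is necessary.

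For sufficiency, note that every nonnegative integral $w$ is a sum of vectors $(1,1+\tau)$, or of copies of $(1,1)$ and $(1,0)$, or of copies of $(1,N+1)$ and $(0,1)$. In these three cases, (9) gives a $1/k$-integral dual solution whose inequalities are tight at the first, second or third point respectively. This proves the claim.

For $q\le\tau\le N$, condition (9) always holds. For each $j$ take the filler $2^jM(1,N)$ if the coefficient of $2^j$ in the binary expansion of $\tau-q$ is 1, and take $2^jM(1,q)$ otherwise. These sum to $k(1,\tau)$.

Now let $\tau=\nu(X)<q$. If $\mathcal P\subseteq\mathcal S$ partitions $X$, then

$$g_0+\sum_{e\in X}g_e+\sum_{S\in\mathcal P}g_S=k(1,\nu(X)).\tag{10}$$

Conversely, suppose that $k(1,\tau)$ is a nonnegative integral combination in which $g_0,g_e,g_S$ have multiplicities $y_0,y_e,y_S$. The first coordinate shows that $y_0\le1$ and $\sum y_e+\sum y_S\le2k/Q\le24r$. Reducing that coordinate modulo $M$ gives

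$$\sum_i\Bigl(\sum_{e\in B_i}y_e-y_0\Bigr)c_i+\sum_e\Bigl(\sum_{S\ni e}y_S-y_e\Bigr)c_e\equiv0\pmod{D^d}.$$

Each expression in parentheses has absolute value less than $D$. Working upwards from the lowest power of $D$, we see that they all vanish.

If $y_0=0$, then only fillers are used. This is impossible, since their slopes are at least $q>\tau$. So $y_0=1$, the $y_e$ select a transversal $X'$, and the $y_S$ select a partition of $X'$. By (10), these vectors already sum to $k(1,\nu(X'))$. Hence no filler is used and $\nu(X')=\tau$, so $X=X'$ is good.

Thus (9) holds if and only if every transversal is good. All numbers have polynomially many digits, and Lemma 1 completes the proof. □
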